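# Dynamic Crowd Vetting Revisited: A Short Proof of the Detection Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mobile robots can identify malicious teammates by combining noisy trust observations with the opinions of robots they trust. Cavorsi, Mallmann-Trenn, Saldaña and Gil introduced the Dynamic Crowd Vetting algorithm for this task. Their main theorem says that, in a team of $N$ robots of which $L$ are legitimate, the algorithm succeeds with probability at least $1-\delta/N$ in time $O(\min\{T_{\rm hit}\log\frac{N}{\delta L},\,T_{\rm meet}\log\frac N\delta\})$. We give a short, self-contained proof for observations of fixed quality with values in $[0,1]$ and legitimate robots that follow independent lazy random walks. Malicious robots may move adaptively and report anything. The proof records all errors in two graphs and bounds their degrees. Its estimate for meeting a moving target is a telescoping sum and uses no mixing time. We keep the original observation threshold and cover the original hitting-time window. The meeting-time window is enlarged by at most a constant factor, and an example shows that the printed one is too short.

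## I. Introduction

A robot team that may contain malicious members has to decide whom to trust. Physical measurements give each robot noisy evidence about the robots near it. When the robots move, this evidence arrives only through encounters, and collecting enough of it about every teammate is slow [1].

The Crowd Vetting algorithm [2] shortens the wait in a static network by having each robot take a majority vote among the neighbors it provisionally trusts. Cavorsi, Mallmann-Trenn, Saldaña and Gil [3] adapted it to robots that perform random walks, under the name Dynamic Crowd Vetting (DCV). By their main result [3, Theorem 2], the detection time does not grow with the team when a fixed fraction of the team is legitimate. A journal version has appeared [4]. Its full text was not available to us, so all our comparisons refer to [3].

The proof in [3] imports three results about random walks: a coupling with the stationary distribution after a few mixing times, a comparison of mixing and hitting times, and the moving-target theorem of Oliveira and Peres [5], which extends work of Oliveira [6]. It combines them with a specialized binomial tail bound, a numerical lemma with four cases, and a separate theorem about robots that do not share opinions. Correctness is then deduced from an event with four properties.

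This paper proves the same bound without those ingredients. There are two simplifications.

1. *Errors are edges.* One graph records misleading observations and another records missed encounters. If both have maximum degree below $L/8$, every vote is correct, whatever the type of the robot being judged. One union bound over stars controls the degrees.
2. *No mixing is needed.* From any starting site, a lazy walk avoids a prescribed sequence of $b$ sites with probability at most $\sqrt{2T_{\rm hit}/b}$. We obtain this by summing one inequality over the $b$ steps.

Apart from linear algebra and Markov's inequality, the only result we quote is Hoeffding's lemma. The printed statement does need two adjustments: we take the observations in $[0,1]$, as in [2], and we change the constant in the meeting-time window. Section IV-B shows that the statement is false without such adjustments. The order of the time bound and the success probability are unchanged.

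Several ideas are borrowed. From [3] we keep the plan of finding an event that forces correct majorities, the division of time into blocks, and the device of fixing one robot's trajectory to make the other robots independent. That a moving target is met in time $O(T_{\rm hit})$ is known [5], [6]; see [7, Lemma 3.1] for arbitrary starting states in continuous time. Our proof of this fact joins two classical inequalities: the energy decay inequality associated with Mihail [8], and the commute-time form of Dirichlet's principle [9, Ch. 3]. Energy decay is used for dynamic graphs in [10] and [11]. The closest argument is that of Shimizu and Shiraga [11], who use it to bound mixing times by hitting times and treat moving targets in a separate step. We apply it directly to the probability of avoiding the target.

## II. Problem Formulation

A team $\mathcal R$ of $N$ robots consists of a set $\mathcal L$ of $L\ge1$ legitimate robots and a set $\mathcal M$ of malicious ones. At each time-step every robot occupies a site of a finite connected graph with at least two sites. Two robots *meet* when they occupy the same site, and a robot always meets itself. Logarithms are natural.

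### A. Background

*1) Trust observations:* Put $\sigma_j=1$ for $j\in\mathcal L$ and $\sigma_j=-1$ for $j\in\mathcal M$. When a legitimate robot $i$ meets a robot $j\neq i$ at time $t$, it obtains an observation $\alpha_{i,j}(t)\in[0,1]$. Let $\mathcal F_t$ be the history up to and including the moves at time $t$, but before the observations at time $t$. Given $\mathcal F_t$, those observations are independent and satisfy

$$
\mathbb E\big[\sigma_j\big(\alpha_{i,j}(t)-\tfrac12\big)\,\big|\,\mathcal F_t\big]\ge\varepsilon, \tag{1}
$$

where $\varepsilon\in(0,1/2]$ is the observation quality. This includes the independent observations of [3]. Malicious robots may choose their moves and messages as any function of the past.

*2) Random walks on graphs:* The legitimate robots follow independent random walks from arbitrary fixed sites, with a common transition matrix $P$. In [3] this is the lazy simple random walk, which stays put with probability $1/2$ and otherwise moves to a uniformly chosen adjacent site. We use only that $P$ is irreducible, is reversible with respect to its stationary distribution $\pi$, and has all diagonal entries at least $1/2$.

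Let $T_{\rm hit}(\iota,\omega)$ be the expected number of steps needed to reach $\omega$ from $\iota$, which is zero if $\iota=\omega$. Let $T_{\rm hit}$ be its maximum. Let $T_{\rm meet}$ be the largest expected number of steps until two independent walks meet, over all pairs of starting sites. Both maxima are finite and at least $1$.

### B. Problem Statement

A *trust vector* is an element of $\{0,1\}^{\mathcal R}$. Its entry $j$ is *correct* if it is $1$ for $j\in\mathcal L$ and $0$ for $j\in\mathcal M$.

**Problem 1.** Given $\delta\in(0,1]$, bound the time that DCV needs so that, with probability at least $1-\delta/N$, all entries of the final trust vectors of all legitimate robots are correct.

## III. Algorithms

We recall the procedures of [3]. Their parameters are an integer window $\tau$ and a threshold $n_\alpha$.

### A. Individual Protocol

A legitimate robot $i$ walks for $\tau$ time-steps. Let $\eta_{i,j}$ be the number of observations it makes of robot $j\ne i$, and let $\beta_{i,j}$ be the sum of $\alpha_{i,j}(t)-\frac12$ over these observations. Its *interim trust vector* $\mathbf x_i$ has $[\mathbf x_i]_i=1$ and, for $j\neq i$,

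$$
[\mathbf x_i]_j=1\quad\Longleftrightarrow\quad \eta_{i,j}\ge n_\alpha\ \text{ and }\ \beta_{i,j}\ge0 .
$$

### B. Dynamic Crowd Vetting Algorithm

> **Algorithm 1** (DCV for a legitimate robot $i$).
>
> *Phase 1.* Compute $\mathbf x_i$ by the Individual Protocol.
>
> *Phase 2.* Walk for $\tau$ further time-steps. Let $\Theta_i$ be the set of robots $k$ met in this phase that have $[\mathbf x_i]_k=1$; it contains $i$. Collect a trust vector from each $k\in\Theta_i$.
>
> *Output.* Set $[\mathbf x_i^*]_j=1$ if at least half of the collected vectors have a $1$ in entry $j$, and $[\mathbf x_i^*]_j=0$ otherwise.

A legitimate robot $k$ reports $\mathbf x_k$. A malicious robot may report any vector, and different vectors to different robots.

## IV. Analysis

### A. The Detection Time

We use the parameters of [3, Eqs. (9), (10)], with their value $\rho_1=0.1$:

$$
q=\frac{\delta L}{10e^{2e}N},\qquad n_\alpha=\frac{80}{\varepsilon^2}\log\frac1q . \tag{2}
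$$

**Theorem 1.** *In the model of Section II, let $\delta\in(0,1]$. Suppose the legitimate robots run DCV with the threshold $n_\alpha$ in (2) and any integer window $\tau\ge\tau_0$, where*

$$
\tau_0=\min\Big\{36\,n_\alpha T_{\rm hit},\ \ 12\Big(n_\alpha+\log\frac{2N^3}{\delta}\Big)T_{\rm meet}\Big\}. \tag{3}
$$

*Then, with probability at least $1-\delta/N$, the vector $\mathbf x_i^*$ is correct for every $i\in\mathcal L$. For $\tau=\lceil\tau_0\rceil$ the running time is*

$$
2\tau=O\Big(\varepsilon^{-2}\min\Big\{T_{\rm hit}\log\frac{N}{\delta L},\ T_{\rm meet}\log\frac N\delta\Big\}\Big).
$$

The implied constant is absolute, and logarithms inside $O(\cdot)$ are read as at least $1$. The factor $\varepsilon^{-2}$ is absorbed into the constant in [3]. The estimate of the running time follows from (3) and $\log(1/q)\le8+\log\frac N{\delta L}$, so only correctness needs proof.

Call an ordered pair $(i,j)$, with $i\in\mathcal L$ and $j\ne i$, *misled* if $\eta_{i,j}\ge n_\alpha$ and $\sigma_j\beta_{i,j}\le0$. Define two undirected graphs on $\mathcal R$.

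- The *observation graph* joins $i$ and $j$ if $(i,j)$ or $(j,i)$ is misled.
- The *encounter graph* joins two distinct legitimate robots if, in at least one of the two phases, they meet fewer than $n_\alpha$ times.

Let $E$ be the event that the following two properties hold.

1. Every degree in the observation graph is less than $L/8$.
2. Every degree in the encounter graph is less than $L/8$.

Theorem 1 follows from Lemma 1 and Proposition 1 below.

**Lemma 1.** *On the event $E$, all final trust vectors of legitimate robots are correct.*

*Proof.* Say that two robots are *linked* if they are adjacent in either graph. Each robot is linked to fewer than $L/4$ robots.

If a legitimate robot $i$ is not linked to $k$, then $[\mathbf x_i]_k$ is correct. For $k=i$ this holds by definition. For legitimate $k\ne i$ we have $\eta_{i,k}\ge n_\alpha$, and hence $\beta_{i,k}>0$. For malicious $k$ we have $\eta_{i,k}<n_\alpha$ or $\beta_{i,k}<0$. If $k$ is legitimate, it also meets $i$ in Phase 2. Thus a robot not linked to $i$ belongs to $\Theta_i$ exactly when it is legitimate.

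Now fix $i\in\mathcal L$ and $j\in\mathcal R$. Let $D$ be the set of robots linked to $i$ or to $j$, so that $|D|<L/2$. Then $\Theta_i\setminus D=\mathcal L\setminus D$. Each robot in this set reports a correct entry $j$, since it is legitimate and not linked to $j$. So robot $i$ collects more than $L/2$ correct votes on $j$, and at most $|D|<L/2$ incorrect ones. ∎

**Proposition 1.** *Under the hypotheses of Theorem 1, $\mathbb P[E]\ge1-\delta/N$.*

*Proof.* We show that each property fails with probability at most $\delta/(2N)$. Put $m=\lceil L/8\rceil$. A degree of at least $L/8$ means that some robot is adjacent to $m$ others. It therefore suffices to show that, for every robot $v$ and every set $S$ of $m$ other robots,

$$
\mathbb P[\,v\text{ is adjacent to every member of }S\,]\le q^{3m} \tag{4}
$$

in the graph concerned. Indeed, $q\le\delta L/(22N)\le1/2$ and $8e<22$, so

$$
\binom Nm\le\Big(\frac{8eN}{L}\Big)^m\le q^{-m},\qquad q^m\le\frac qm\le\frac{8q}L\le\frac\delta{2N}.
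$$

Given (4), a union bound over $v$ and $S$ bounds the failure probability by $Nq^{2m}\le\delta/(2N)$.

*a) Property 1:* If $v$ is adjacent to all of $S$, these $m$ edges can be oriented to give a set $F$ of $m$ misled pairs. There are at most $2^m$ candidates for $F$. Fix one and put

$$
W=\prod_{(i,j)\in F}\exp\big(2\varepsilon^2\eta_{i,j}-4\varepsilon\sigma_j\beta_{i,j}\big).
$$

Each Phase 1 observation belonging to a pair in $F$ contributes to $W$ the factor $\exp\big(2\varepsilon^2-4\varepsilon\sigma_j(\alpha_{i,j}(t)-\frac12)\big)$. By (1) and Hoeffding's lemma (Lemma 2, with $\lambda=-4\varepsilon$), this factor has mean at most $1$ given $\mathcal F_t$. Factors from the same time-step are independent given $\mathcal F_t$. Conditioning on one time-step after another gives $\mathbb E[W]\le1$, however the malicious robots move.

If all pairs in $F$ are misled, then $W\ge\exp(2\varepsilon^2n_\alpha m)=q^{-160m}$. By Markov's inequality, the probability in (4) is at most $2^mq^{160m}\le q^{3m}$.

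*b) Property 2:* Suppose first that $\tau\ge36n_\alpha T_{\rm hit}$. Each phase then contains $\lceil3n_\alpha\rceil$ disjoint blocks of $\lceil8T_{\rm hit}\rceil$ consecutive time-steps. Malicious robots are isolated in the encounter graph, so in (4) we may assume that $v$ and the members of $S$ are legitimate.

Condition on the whole trajectory of $v$. The members of $S$ still follow independent walks. Let $k\in S$. Given also the path of $k$ up to the first time-step of a block, Lemma 4 shows that $k$ meets $v$ in that block with probability at least $1/2$. Apply Lemma 3 with $n=n_\alpha$ and $r=0$ to each phase. Since $n_\alpha\ge320\log(1/q)$, robot $k$ is adjacent to $v$ with conditional probability at most

$$
2e^{-n_\alpha/10}\le2q^{32}\le q^3.
$$

These events are conditionally independent for different $k$, which gives (4).

Otherwise $\tau\ge12(n_\alpha+r)T_{\rm meet}$, where $r=\log(2N^3/\delta)$. Each phase then contains $\lceil3n_\alpha+4r\rceil$ disjoint blocks of $\lceil2T_{\rm meet}\rceil$ consecutive time-steps. Fix two legitimate robots. Given both paths up to the first time-step of a block, they meet in that block with probability at least $1/2$, by Markov's inequality. By Lemma 3 they are adjacent with probability at most $2e^{-r}=\delta/N^3$. There are fewer than $N^2/2$ pairs, so with probability at least $1-\delta/(2N)$ the encounter graph has no edges at all. ∎

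### B. Comparison with the Original Statement

This subsection is not needed for the proof. It explains the two adjustments mentioned in the introduction.

*1) The window:* The statement of [3, Theorem 2] gives only the order of the running time. The algorithm in [3] uses the window

$$
\min\Big\{\frac{26}{(1-1/e)^2}\,n_\alpha T_{\rm hit},\ \ \frac{4\log(4N^3/\delta)}{\varepsilon^2}\,T_{\rm meet}\Big\}. \tag{5}
$$

The first term exceeds $65n_\alpha T_{\rm hit}$, so Theorem 1 covers (5) whenever that term is the minimum. Also $\log(1/q)\le6\log(4N^3/\delta)$, so $\tau_0$ is always at most an absolute constant times (5).

The second term of (5) cannot be kept as printed. Take two adjacent sites, so that all entries of $P$ equal $1/2$ and $T_{\rm meet}=2$. Let $N=3$ and $L=2$. Then (5) is at most $8\varepsilon^{-2}\log(108/\delta)$, while $n_\alpha>80\varepsilon^{-2}\log(3000/\delta)$. No robot can reach the threshold. Each legitimate robot trusts only itself, and the algorithm fails with probability one. In [3], the meeting-time case is referred to a theorem on the Individual Protocol, but that theorem uses a different threshold.

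*2) The range of the observations:* The text of [3] restricts only the means of the observations. Its analysis uses a tail bound from [2], where they lie in $[0,1]$. Some restriction of this kind is necessary. Let each observation of a legitimate robot equal $1/\gamma$ with probability $\gamma$, and $0$ otherwise. The mean is $1$, so (1) holds. For any fixed window and $L\geq2$, the probability that all these observations vanish tends to one as $\gamma\to0$, and when they do the algorithm fails.

## V. Conclusion

For observations in $[0,1]$ and independent lazy reversible walks, the detection time bound of [3] holds with the explicit window (3), even against adaptive malicious robots. The proof consists of a count of votes, a union bound over stars, and a telescoping estimate for moving targets.

## Appendix

### A. Auxiliary Claims

**Lemma 2** (Hoeffding [12]). *If $Y$ takes values in an interval of length $1$, then $\mathbb E[e^{\lambda Y}]\le\exp(\lambda\mathbb E[Y]+\lambda^2/8)$ for every real $\lambda$.*

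The next lemma is a standard Chernoff estimate.

**Lemma 3.** *Let $n,r\ge0$. Consider $K\ge3n+4r$ events, each of which has conditional probability at least $1/2$ given the outcomes of the earlier ones. The number $X$ of these events that occur satisfies $\mathbb P[X<n]\le e^{-n/10-r}$.*

*Proof.* Successive conditioning gives $\mathbb E[2^{-X}]\le(3/4)^K$. By Markov's inequality,

$$
\mathbb P[X<n]\le2^n(3/4)^K\le(27/32)^n(81/256)^r\le e^{-n/10-r}.\qquad∎
$$

**Lemma 4** (Moving target). *Let $z_1,\dots,z_b$ be any sites, and let $\chi(1),\dots,\chi(b)$ be a walk with transition matrix $P$ started at any site. Then*

$$
\mathbb P[\chi(s)\ne z_s\text{ for all }1\le s\le b]\le\sqrt{2T_{\rm hit}/b}.
$$

*Proof.* For real functions $f,g$ on the sites, put

$$
\langle f,g\rangle=\sum_\iota\pi(\iota)f(\iota)g(\iota),\qquad\|g\|^2=\langle g,g\rangle,\qquad\mathcal D(f,g)=\langle f,(I-P)g\rangle.
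$$

We use the following classical inequalities, valid for all $g$ and all sites $\iota,\omega$:

$$
(g(\iota)-g(\omega))^2\le2T_{\rm hit}\,\mathcal D(g,g),\qquad \mathcal D(g,g)\le\|g\|^2-\|Pg\|^2. \tag{6}
$$

We verify them for completeness. By reversibility $P$ is self-adjoint, and its eigenvalues lie in $[0,1]$ because $2P-I$ is stochastic. Hence $\mathcal D$ is symmetric and positive semidefinite, and $\|Pg\|^2\le\langle g,Pg\rangle$. This gives the second inequality.

For the first, let $h_\omega=T_{\rm hit}(\cdot,\omega)$. The function $1-(I-P)h_\omega$ vanishes off $\omega$, by conditioning on the first step, and has mean $1$ under $\pi$. Its inner product with $g$ is therefore $g(\omega)$. So $\varphi=h_\omega-h_\iota$ satisfies $\mathcal D(g,\varphi)=g(\iota)-g(\omega)$ for every $g$. In particular $\mathcal D(\varphi,\varphi)=h_\omega(\iota)+h_\iota(\omega)\le2T_{\rm hit}$, and the Cauchy–Schwarz inequality for $\mathcal D$ gives the first inequality.

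Now, for $1\le s\le b$, let $u_s(\iota)$ be the probability that a walk located at $\iota$ at time $s$ is away from $z_t$ at every time $t=s,\dots,b$. Put $u_0=0$. Then

$$
u_s(z_s)=0,\qquad0\le u_{s-1}\le Pu_s\qquad(1\le s\le b).
$$

Let $p=\max u_1$. Since $\max Pu_s\le\max u_s$, each of $u_1,\dots,u_b$ takes a value of at least $p$. Each also takes the value $0$. By (6),

$$
p^2\le2T_{\rm hit}\,\mathcal D(u_s,u_s)\le2T_{\rm hit}\big(\|u_s\|^2-\|u_{s-1}\|^2\big).
$$

Summing over $s=1,\dots,b$ gives $bp^2\le2T_{\rm hit}\|u_b\|^2\le2T_{\rm hit}$. ∎
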